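# Every Dependence on the Topology Is Possible for the Generalization of Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which functions of the communication topology can be the generalization error of decentralized stochastic gradient descent (D-SGD). Let $\Phi$ be any $[0,1]$-valued Lipschitz function of the gossip matrix and the learning rate that ignores the names of the workers. We construct one convex, smooth, Lipschitz problem with i.i.d. data on which, for all admissible topologies at once, the consensus model has training loss at most $\varepsilon$ and test loss within $\varepsilon$ of $\Phi$. Polynomially many samples suffice. The conclusion holds at all times after $\mathcal O(N/(\eta\varepsilon)+n\log N)$ iterations, where $n$ and $N$ are the local and total sample sizes and $\eta$ is the learning rate. The known stability bound shows that $\Omega(N/\eta)$ iterations are necessary. A second theorem prescribes the generalization error, up to a common scale, earlier in training. Consequently, every ranking of non-isomorphic networks occurs, and networks with identical spectra can have test losses near $0$ and near $1$ on the same convex problem.

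## 1. Introduction

In D-SGD, each worker takes stochastic gradient steps on its own data and averages its model with those of its neighbors (Nedić & Ozdaglar, 2009; Lian et al., 2017). The graph of neighbors is a design choice, so its effect on test performance matters.

The literature offers several accounts of this effect. Zhu et al. (2022) derive a bound that improves with the spectral gap. From it they rank the fully-connected, exponential, grid and ring topologies in that order, and conclude that adding workers hurts. Le Bars et al. (2024) prove a bound for convex losses that does not involve the graph, and a refined bound that can favor poorly connected graphs. All of these are upper bounds. They leave open whether the errors themselves obey any law that holds across learning problems. This suggests the inverse problem:

> **Question.** *Which functions of the communication topology can be the generalization error of D-SGD?*

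One might expect a short list for smooth convex losses and i.i.d. data. The dynamics are non-expansive, the workers are statistically identical, and gossip preserves the average model. We show that essentially every function occurs.

- **A local model determines the topology.** On an explicit least-squares problem, the weights of one worker at one time determine the whole gossip matrix up to relabeling, with polynomial robustness (Theorem 1).
- **Every generalization profile is possible.** Any prescribed profile is the test loss of a convex problem that D-SGD fits on every topology (Theorem 3). Up to scale, it is also the generalization error of a convex problem from the end of the first epoch until time $N/\eta$ (Theorem 4). Continuity and invariance under relabeling are the only constraints (Corollary 5).
- **No ranking of topologies holds for all problems.** This covers rankings by spectral gap, by full spectrum, by worker number and by any other graph parameter (Corollary 6).

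The closest result is that of Le Bars et al. (2024), who bound the generalization error by $2\eta T/N$ after $T$ iterations on every graph. We work under their assumptions. Once their bound is a sufficiently large constant, the true errors on different graphs can be set independently of one another. We know of no earlier characterization of the possible dependence on the topology.

## 2. Related Work

The stability analysis of Hardt et al. (2016) was extended to D-SGD by Richards & Rebeschini (2020), Sun et al. (2021), Zhu et al. (2022), Le Bars et al. (2024) and Zeng & Lei (2025). Zhu et al. (2023) describe an implicit regularization caused by decentralization. For optimization, Vogels et al. (2022) and Takezawa et al. (2026) replace the spectral gap by functions of the whole spectrum. Li et al. (2026) find effects on generalization that the spectrum misses, which come from placing heterogeneous clients on the graph. Our data are homogeneous.

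Our statement is modeled on results that prescribe the convergence curve of GMRES (Greenbaum et al., 1996) and the generalization curve of linear regression (Chen et al., 2021). Gradient methods are known to simulate computations, using adversarially ordered data (Chatziafratis et al., 2019) or non-convex networks (Abbe & Sandon, 2020).

The construction borrows three ideas. Schliserman et al. (2024) encode the sample in the iterate and decode it with another term of a non-smooth convex loss. Random identifiers are known to let message passing distinguish graphs (Abboud et al., 2021). Shalev-Shwartz et al. (2010) produce overfitting along directions that the sample leaves unconstrained.

## 3. Preliminaries

**Learning problems.** A problem consists of a distribution $\mathcal D$ and a loss $f(w;z)$ with $\mathbb E f(0;z)<\infty$. It is *regular* if every $f(\cdot;z)$ is non-negative, convex, $1$-Lipschitz and $1$-smooth on a Euclidean space. Each of $m\ge2$ workers holds $n$ examples $z_{k,1},\dots,z_{k,n}$. All $N=mn$ examples are i.i.d. from $\mathcal D$. The population and empirical risks are
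$$F(w)=\mathbb E_z f(w;z),\qquad F_{\mathcal S}(w)=\frac1N\sum_{k,i}f(w;z_{k,i}).$$

**D-SGD.** Let $P$ be a symmetric doubly stochastic matrix. Put $\lambda=\|P-\mathbf 1\mathbf 1^\top/m\|_2$, so that $1-\lambda$ is the spectral gap. Like Zhu et al. (2022), we study the adapt-while-communicate update
$$w_k^{(t+1)}=\sum_l P_{kl}w_l^{(t)}-\eta\nabla f\big(w_k^{(t)};z_{k,\zeta_{k,t}}\big),\qquad w_k^{(0)}=0.$$
Each index $\zeta_{k,t}$ is uniform on $[n]$. The index vectors are i.i.d. over time and independent of the data. The workers may share one index or draw separate ones. The *consensus model* is $\bar w^{(t)}=\frac1m\sum_k w_k^{(t)}$, and its *generalization error* is $\mathbb E[F(\bar w^{(t)})-F_{\mathcal S}(\bar w^{(t)})]$.

**Definition 1 (Configurations).** A pair $c=(P,\eta)$ is a *$\rho$-admissible configuration* if
$$1-\lambda\ge\rho\quad\text{and}\quad \rho\le\eta\le\min_k P_{kk}.$$
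For two configurations with the same worker number, let
$$d(c,\tilde c)=|\eta-\tilde\eta|+\min_\pi\max_{k,l}\big|P_{kl}-\tilde P_{\pi(k)\pi(l)}\big|,$$
where $\pi$ ranges over permutations. If the worker numbers differ, let $d(c,\tilde c)=\infty$.

**Standing notation.** Fix $\rho>0$ and any non-empty set $\mathcal C$ of $\rho$-admissible configurations with at most $m_*$ workers. Fix a *profile* $\Phi:\mathcal C\to[0,1]$ that is $\Lambda$-Lipschitz with respect to $d$, where $\Lambda\ge1$. Fix $\varepsilon\in(0,1/2]$ and an arbitrary integer upper bound $N_*$ on the total sample size. Put
$$K=\big\lceil100\max\{m_*,\,1/\rho,\,\Lambda,\,1/\varepsilon\}\big\rceil .$$

## 4. Generalization Profiles of D-SGD

We first show that a least-squares loss makes D-SGD record its own topology. We then turn this record into test loss while keeping the loss convex. All proofs are in Appendix A.

### 4.1 A Local Model Determines the Topology

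An example will be a *label* $j$, uniform on $[D]$ with $D=N_*^3$. Set $a=K^{-1}$, $b=K^{-3}$ and $L=K^5$. For $y=(u,V)\in\mathbb R^D\times\mathbb R^{D\times D}$, with its Euclidean norm, define
$$g(y;j)=\frac a2\|u-e_j\|^2+\frac b2\|V-e_ju^\top\|_F^2 .$$

**Definition 2 (Snapshot).** A *free run* is a run of D-SGD on $g$, started from zero, with any sequence of labels. A *snapshot* of $c$ is the model of one worker after $L+1$ steps of a free run with configuration $c$ in which all $m(L+1)$ labels are distinct.

**Theorem 1 (Identification).** *Let $y$ and $\tilde y$ be snapshots of $c,\tilde c\in\mathcal C$. If $\|y-\tilde y\|\le K^{-12}$, then*
$$d(c,\tilde c)\le K^8\|y-\tilde y\|.$$
*In particular, the two worker numbers are equal.*

The snapshots may come from different workers and different labels. Informally, $u$ lists the labels that a worker has recently heard of. A worker that draws $j$ copies this list into row $j$ of $V$, and gossip carries the row to everyone. The rows then fit together into a copy of $P$.

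### 4.2 Prescribing the Generalization Error

Let $H(r)=\max_{|p|\le5}(pr-p^2/2)$ be the Huber function, which equals $r^2/2$ on $[-5,5]$. Put $\kappa=K^{-31}$. The next lemma makes a function of the configuration available to one scalar weight $s$.

**Lemma 2 (Convex read-out).** *Let $\Psi:\mathcal C\to[0,5]$ be $K^2$-Lipschitz. There is a differentiable function $\psi$ with values in $[0,5]$ such that*
$$f_0(y,s;j)=g(y;j)+\kappa H\big(s-\psi(y)\big)$$
*has the following properties.*

*(a) It is non-negative, convex and $(3/K)$-smooth. If $\|y\|\le2$ and $s\in[0,5]$, then $f_0\le5/K$ and $\|\nabla f_0\|\le6/K$.*

*(b) Run D-SGD on $f_0$ plus any differentiable term that does not depend on $y$, with $c\in\mathcal C$, $n\ge K^{33}$ and $N\le N_*$. Then $\|y_k^{(t)}\|\le2$ always. Moreover, $\xi_t=\max_k|\psi(y_k^{(t)})-\Psi(c)|$ satisfies $\mathbb E\xi_t\le2/K$ for all $t>L$.*

The coupling $\kappa$ is tiny in order to preserve convexity, so the read-out exerts almost no force on $s$. To obtain an effect of constant size, we add a hinge loss that vanishes on memorized examples. After memorization, the read-out is the only force on $s$, while unseen examples still pay for $s$ in full.

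**Theorem 3 (Every profile is a test loss).** *There is one regular problem such that, for every $c\in\mathcal C$, every $n\ge K^{33}$ with $N\le N_*$, and every*
$$T\ge\frac{500N}{\eta\varepsilon}+16\,n\log N,$$
*we have*
$$\mathbb E\,F_{\mathcal S}(\bar w^{(T)})+\mathbb E\big|F(\bar w^{(T)})-\Phi(c)\big|\le\varepsilon .$$
*The same holds for each local model. Moreover, $\inf F\le\varepsilon$.*

Thus the test loss, the generalization error and the excess risk are all close to $\Phi(c)$.

**Comparison with known bounds.** Le Bars et al. (2024, Theorem 3.1 and the remark after it) prove the following. For a regular problem and $\eta\le2\min_kP_{kk}$, the generalization error is at most $2\eta T/N$ in absolute value. If $\Phi(c)=1$, the conclusion of Theorem 3 therefore forces $T\ge N/(4\eta)$. For fixed $\varepsilon$, our training time is thus optimal up to a constant factor whenever $\log N=\mathcal O(m/\eta)$. This constant does not depend on the profile or on how similar the networks are.

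Stopping earlier makes the error small on every topology, but it does not restore any order among them.

**Theorem 4 (Every profile occurs early).** *There is one regular problem such that, for every $c\in\mathcal C$, every $n\ge K^{140}$ with $N\le N_*$, and every $n\le T\le N/\eta$,*
$$\mathbb E\big|F(\bar w^{(T)})-F_{\mathcal S}(\bar w^{(T)})-\omega\,\Phi(c)\big|\le\varepsilon\omega,\qquad\text{where }\omega=K^{-66}\,\frac{\eta T}{N}.$$

Theorem 3 also has a converse.

**Corollary 5 (Characterization).** *Fix $m$ and $\rho$. A $[0,1]$-valued function on the set of all $\rho$-admissible configurations is a uniform limit of generalization errors of regular problems if and only if it is continuous and invariant under relabeling the workers. Here the problem, $n$ and $T$ may vary along the sequence.*

**Remark 1.** Larger learning rates are covered by rescaling. For $0<\alpha\le1$, the loss $f(\sqrt\alpha\,w;z)$ is again regular. D-SGD on it with rate $\eta$ has the same risks as D-SGD on $f$ with rate $\alpha\eta$.

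### 4.3 Practical Implications

Give a connected graph the Metropolis weights $P_{kl}=1/(1+\max\{\deg k,\deg l\})$ on its edges, with the remaining mass on the diagonal. On regular graphs these are the usual uniform weights.

**Corollary 6 (Any table of test losses).** *Assign a number $\varphi(\mathcal G)\in[0,1]$ to each isomorphism class of connected graphs with $2$ to $m_*$ vertices. Theorems 3 and 4 hold with $\Phi=\varphi$ and $K=\lceil100\max\{m_*^3,1/\varepsilon\}\rceil$, simultaneously for all these graphs and all $\eta\in[m_*^{-3},m_*^{-1}]$.*

**Connectivity and worker number.** On 64 workers, all 24 orders of the ring, grid, undirected exponential and fully-connected graphs occur. The test loss can approximate $\lambda$, and it can equally approximate $1-\lambda$. On rings it can be small exactly when the worker number is prime. Retuning the learning rate within the stated range does not change these test losses. None of this contradicts an upper bound. It shows that a ranking inferred from upper bounds needs assumptions beyond convexity, smoothness and i.i.d. data.

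**Spectral descriptions.** The $4\times4$ rook's graph and the Shrikhande graph are non-isomorphic strongly regular graphs with the same parameters $(16,6,2,2)$. Their gossip matrices have the same eigenvalues. In fact, every row of $P^t$ has the same multiset of entries in both graphs, for every $t$. Yet on one regular problem, both reach training loss at most $0.01$, while the test loss is at most $0.01$ on one and at least $0.99$ on the other.

## 5. Future Works

Our problems are engineered. They have dimension of order $N_*^6$, and the exponents of $K$ are far too large for experiments. The results say what can follow from the standard assumptions, and make no claim about typical datasets. It would be useful to know which profiles occur for generalized linear models, and which occur under decaying learning rates. We also do not know the best constant that can replace $K^{-66}$ in Theorem 4.

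## 6. Conclusion

For smooth convex losses and i.i.d. data, D-SGD can record its entire communication network in each local model, and its test loss can be any continuous function of that network. Hence no graph parameter ranks topologies by generalization on all problems. A valid ranking has to use further structure of the learning problem.

## Appendix A. Proof

We use throughout that $K\ge200$, $m\le K/100$, $100/K\le\eta\le1$, $\lambda\le1-100/K$ and $1/K\le\varepsilon/100$.

### A.1 Technical lemmas

The first two lemmas are standard.

**Lemma A.1.** *Let $f$ be non-negative, convex and $1$-smooth. Then $\hat f(w)=\inf_{v}\{f(v)+\|w-v\|\}$ is non-negative, convex, $1$-smooth and $1$-Lipschitz. It has the same value and gradient as $f$ wherever $\|\nabla f\|\le1$.*

*Proof.* Non-negativity, convexity and the Lipschitz bound are immediate. The conjugate of $\hat f$ is $f^*$ restricted to the unit ball. It is $1$-strongly convex, so $\hat f$ is $1$-smooth. If $\|\nabla f(w)\|\le1$, the tangent plane of $f$ at $w$ is a $1$-Lipschitz minorant of $f$. Hence $\hat f$ lies between this plane and $f$. ∎

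**Lemma A.2 (Lasry & Lions, 1986).** *Let $\psi_0$ be an $M$-Lipschitz function from a Euclidean space to $[0,5]$, and let $\nu>0$. There is an $M$-Lipschitz function $\psi$ with values in $[0,5]$ such that $|\psi-\psi_0|\le\nu M^2/2$ and $\nabla\psi$ is $(2/\nu)$-Lipschitz.*

*Proof.* Put
$$\psi_1(y)=\inf_z\Big\{\psi_0(z)+\frac{\|z-y\|^2}{2\nu}\Big\},\qquad \psi(y)=\sup_z\Big\{\psi_1(z)-\frac{\|z-y\|^2}{\nu}\Big\}.$$
Both operations preserve the Lipschitz constant, and $\max\{0,\psi_0-\nu M^2/2\}\le\psi_1\le\psi\le\psi_0$. The function $\psi+\|\cdot\|^2/\nu$ is a supremum of affine functions, so it is convex. Likewise $\psi_1-\|\cdot\|^2/(2\nu)$ is concave. Therefore
$$\psi(y)-\frac{\|y\|^2}{\nu}=\sup_z\Big\{\psi_1(z)-\frac{\|z\|^2}{2\nu}-\frac{\|z-2y\|^2}{2\nu}\Big\}$$
is concave, since the expression in braces is jointly concave. A function that is both semiconvex and semiconcave with constant $2/\nu$ has a $(2/\nu)$-Lipschitz gradient. ∎

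**Lemma A.3.** *Put $\mu=b/2$.*

*(i) $\mu I\preceq\nabla^2g\preceq2aI$.*

*(ii) In a free run, $\|y_k^{(t)}\|\le\sqrt2$ for all $k$ and $t$.*

*(iii) Consider two runs on $g$ with the same labels and arbitrary starting points. In one of them, let each gradient be perturbed by a vector of norm at most $\theta$. Then $E_t=\max_k\|y_k^{(t)}-\hat y_k^{(t)}\|$ satisfies $E_t\le(1-\eta\mu)^tE_0+\theta/\mu$.*

*Proof.* The Hessian form of $g$ is $a\|u\|^2+b\|V-e_ju^\top\|_F^2$. Part (i) follows from
$$\tfrac12\|V\|_F^2-\|u\|^2\le\|V-e_ju^\top\|_F^2\le2\|y\|^2.$$

Let $A=P-\eta(a+b)I$ and $B=P-\eta bI$. Both have non-negative entries. In a free run, a worker $k$ with label $j$ updates by
$$u_k\leftarrow\sum_lA_{kl}u_l+\eta a\,e_j+\eta b\,V_k^\top e_j,\qquad V_k\leftarrow\sum_lB_{kl}V_l+\eta b\,e_ju_k^\top .\tag{1}$$
These are convex combinations. By induction $\|u_k\|\le1$ and $\|V_k\|_F\le1$, which gives (ii).

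By (i) and $\eta\le P_{kk}$, we have $\|P_{kk}I-\eta\nabla^2g\|_2\le P_{kk}-\eta\mu$. The other weights in row $k$ sum to $1-P_{kk}$. Hence $E_{t+1}\le(1-\eta\mu)E_t+\eta\theta$, which gives (iii). ∎

### A.2 Identification of the topology

**Proof of Theorem 1.** Put $\delta=\|y-\tilde y\|$ and $\tau=K^2$. Corresponding entries of the two snapshots differ by at most $\delta$. Tildes mark the objects of the second snapshot.

*Step 1: the form of a snapshot.* Let $y=(u,V)$ belong to worker $k$. For $0\le r\le L$, let $J(l,r)$ be the label that worker $l$ used $r$ steps before the last step. We call $r$ its *age*.

The labels are distinct, so row $j$ of every $V_l$ is still zero when $j$ is drawn. The term $V_k^\top e_j$ in (1) therefore vanishes. Unrolling (1) gives
$$u=\eta a\sum_{l,r}(A^r)_{kl}\,e_{J(l,r)},$$
$$V\big[J(l,r),J(l',r')\big]=p_{l,r}\,(A^{r'-r-1})_{ll'}\quad(r<r'),\qquad p_{l,r}=\eta^2ab\,(B^r)_{kl}.\tag{2}$$
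All other entries of $V$ are zero. Since $A^0=I$ and the entries of $A^i$ lie in $[0,1-\eta a]$ for $i\ge1$, we obtain:

> (∗) Every non-zero row of $V$ has an index $J(l,r)$ with $r<L$. Its largest entry is $p_{l,r}$, in column $J(l,r+1)$. Its other entries are at most $(1-\eta a)p_{l,r}$.

The symmetric matrix $B$ has eigenvalue $q=1-\eta b$ on constants. Its other eigenvalues have modulus at most $\lambda+b\le1-50/K$. Hence
$$\big|(B^r)_{kl}-q^r/m\big|\le e^{-50K}\le K^{-50}\qquad(r\ge\tau).\tag{3}$$
For $\tau\le r\le2\tau$ we have $q^r\ge1-2/K$, so $p_{l,r}\ge\eta^2ab/(2m)\ge K^{-7}$.

*Step 2: matching the workers.* Let $\tau\le r\le2\tau$. By (∗), the largest entry in row $J(l,r)$ of $V$ exceeds the others by at least $\eta aK^{-7}\ge K^{-9}>2\delta$. So the same row of $\tilde V$ is non-zero and has its largest entry in the same column, $J(l,r+1)$.

Apply (∗) to $\tilde V$ and induct on $r$, using that $\tilde J$ is injective. For each $l$ we get a worker $\pi(l)\in[\tilde m]$ and an age $r_l\ge0$ such that
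$$J(l,\tau+i)=\tilde J\big(\pi(l),r_l+i\big)\qquad(0\le i\le\tau+1).\tag{4}$$

*Step 3: matching the ages.* Compare the largest entries of row $J(l,2\tau)$ in $V$ and $\tilde V$. This label has age at least $\tau$ in both snapshots, so (3) applies to both. With $\sigma_l=\tilde\eta^2\tilde q^{\,r_l+\tau}/\tilde m$, we get
$$\big|\sigma_l-\eta^2q^{2\tau}/m\big|\le\frac{\delta}{ab}+2K^{-50}\le2K^{-8}.$$
The number $\eta^2q^{2\tau}/m$ does not depend on $l$ and is at least $2K^{-3}$. Thus every $\sigma_l$ is at least $K^{-3}$, and any two differ by at most $4K^{-8}$. If $r_l<r_{l'}$, then
$$\sigma_l-\sigma_{l'}\ge\tilde\eta b\,\sigma_l\ge K^{-7}>4K^{-8},$$
a contradiction. So all the $r_l$ are equal.

Since $J$ is injective, (4) now shows that $\pi$ is injective. Hence $m\le\tilde m$. By symmetry $m=\tilde m$, and $\pi$ is a permutation.

*Step 4: reading off the weights.* In row $J(l,\tau)$, consider the columns $J(l,\tau+1)$ and $J(l',\tau+2)$. By (2), the entries of $V$ there are $p$ and $pA_{ll'}$, where $p=p_{l,\tau}\ge K^{-7}$. By (4) and Step 3, the entries of $\tilde V$ there are $\tilde p$ and $\tilde p\tilde A_{\pi(l)\pi(l')}$ for some $\tilde p$. Therefore
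$$p\,\big|A_{ll'}-\tilde A_{\pi(l)\pi(l')}\big|\le\delta+|p-\tilde p|\le2\delta .$$
The largest entry of $u$ is $\eta a$, and that of $\tilde u$ is $\tilde\eta a$. So $|\eta-\tilde\eta|\le K\delta$. Since $P=A+\eta(a+b)I$, we conclude that $d(c,\tilde c)\le2K^7\delta+2K\delta\le K^8\delta$. ∎

**Proof of Lemma 2.** Any snapshots $y,\tilde y$ of $c,\tilde c\in\mathcal C$ satisfy
$$|\Psi(c)-\Psi(\tilde c)|\le K^{13}\|y-\tilde y\|.$$
This follows from Theorem 1 if $\|y-\tilde y\|\le K^{-12}$, and from $0\le\Psi\le5$ otherwise. So $y\mapsto\Psi(c)$ is a well-defined $K^{13}$-Lipschitz function on the set of snapshots.

Extend it to the whole space with the same Lipschitz constant (McShane, 1934), clip it to $[0,5]$, and apply Lemma A.2 with $\nu=K^{-27}$. The resulting $\psi$ is $K^{13}$-Lipschitz and has a $2K^{27}$-Lipschitz gradient. On every snapshot of $c$, it is within $1/(2K)$ of $\Psi(c)$.

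(a) Write
$$f_0=\max_{|p|\le5}\big\{g(y;j)-\kappa p\,\psi(y)+\kappa ps-\kappa p^2/2\big\}.$$
The gradient of $\kappa p\psi$ has Lipschitz constant at most $10K^{-4}\le\mu$. By Lemma A.3(i), each function in braces is convex, and hence so is $f_0$.

The gradient of the second term of $f_0$ is $\kappa H'(s-\psi)(-\nabla\psi,1)$. Its norm is at most $5\kappa(1+K^{13})\le a$. Its Lipschitz constant is at most $\kappa(1+K^{26}+10K^{27})\le a$. So $f_0$ is $3a$-smooth.

For $\|y\|\le2$ we have $\|\nabla g\|\le5a$ and $g\le4.5a+4b$. For $s\in[0,5]$, the second term of $f_0$ is at most $12.5\kappa$. These bounds give (a).

(b) The $y$-coordinates follow a run on $g$ with perturbations of norm at most $\theta=5\kappa K^{13}$, and $\theta/\mu=10K^{-15}$. Comparing with the free run that uses the same labels gives $\|y_k^{(t)}\|\le\sqrt2+10K^{-15}\le2$.

Now let $t>L$. Compare instead with the free run started at time $t-L-1$. By Lemma A.3(iii), the distance at time $t$ is at most
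$$2(1-\eta\mu)^{L+1}+10K^{-15}\le11K^{-15}.$$
If the labels of these $L+1$ steps are distinct, every model of that free run is a snapshot of $c$. In that case $\xi_t\le1/(2K)+11K^{-2}\le1/K$.

Let $\Omega_0$ be the event that the $N$ training labels are distinct. It fails with probability at most $N^2/D\le1/N$. Some worker repeats an index during the $L+1$ steps with probability at most $m\binom{L+1}2/n\le K^{-22}$. Since $\xi_t\le5$ always, $\mathbb E\xi_t\le2/K$. ∎

### A.3 Generalization of D-SGD

Both theorems use weights $w=(y,s,x)$ with $x\in\mathbb R^D$, and a loss
$$f(w;j)=f_0(y,s;j)+\ell(s,x_j).$$
In each case $f$ is non-negative, convex and $1$-smooth. We will check that $s_k^{(t)}\in[0,5]$, and that $\|\nabla f\|\le1$ whenever $\|y\|\le2$ and $s\in[0,5]$. Lemma A.1 then gives a regular problem with the same iterates, and with the same losses at the iterates and their averages. So it suffices to analyze $f$.

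Let $\Delta_t=\max_k|s_k^{(t)}-\Psi(c)|$. Let $\theta_t$ be the largest value of $|\partial_s\ell|$ among the $m$ gradients used at step $t$. For $s\in[0,5]$ we have $H'(s-\psi)=s-\psi$. The matrix $P-\eta\kappa I$ is non-negative with row sums $1-\eta\kappa$. Therefore
$$\Delta_{t+1}\le(1-\eta\kappa)\Delta_t+\eta\kappa\,\xi_t+\eta\,\theta_t.\tag{5}$$

**Proof of Theorem 3.** Let $h(r)=\max_{0\le p\le1}(pr-p^2/2)$. This smoothed hinge equals $0$ for $r\le0$, equals $r^2/2$ on $[0,1]$, and equals $r-1/2$ for $r\ge1$. Choose
$$\Psi=h^{-1}\big(4\Phi+1/K\big),\qquad \ell(s,x)=\tfrac14h(s-x)+\gamma\,h(7-x),\qquad\gamma=\varepsilon/20 .$$
The function $\Psi$ takes values in $[0,5]$. It is $K^2$-Lipschitz, because $h^{-1}$ is $\sqrt K$-Lipschitz on $[1/K,\infty)$. The smoothness constant of $f$ is at most $3/K+1/2+\gamma\le1$. In the region above, $\|\nabla f\|\le6/K+\sqrt2/4+\gamma\le1$.

*Step 1: invariants.* Gradient steps only increase the $x$-coordinates. So these stay non-negative. For each $j$, both $\min_kx_{k,j}$ and the mean $\bar x_j$ are non-decreasing in time. If $j$ is not a training label, then $x_{k,j}=0$ always.

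For $s,x\ge0$ we have $0\le\partial_s\ell\le s/4$. Since $\eta(\kappa+1/4)\le P_{kk}$, induction gives $s_k^{(t)}\in[0,5]$. It follows that $0\le f\le2$ at all iterates and their averages.

*Step 2: memorization.* Work on $\Omega_0$. Fix a training label $j$, and let $l$ be its owner. Call $j$ *memorized* once $\min_kx_{k,j}\ge5$. By Step 1, it then stays memorized.

At each step, the vector $(x_{k,j})_k$ is multiplied by $P$. If $j$ is drawn, a number in $[0,1]$ is also added to coordinate $l$. Call a draw of $j$ *isolated* if $j$ was not drawn in the preceding $\tau=K^2$ steps. Just before an isolated draw,
$$\max_k|x_{k,j}-\bar x_j|\le\sum_{r\ge\tau}\lambda^r\le\tfrac12 .$$
If $\bar x_j\ge5.5$ at that moment, then $j$ is memorized. Otherwise $x_{l,j}\le6$, and the draw raises $\bar x_j$ by at least $\eta\gamma/m$. So $j$ is memorized by its $R$-th isolated draw, where $R=\lceil6m/(\eta\gamma)\rceil$.

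Divide time into blocks of $n$ steps. Call a block *good* if $j$ is drawn in it, but not during its first $\tau$ steps. A good block contains an isolated draw. Blocks are good independently, each with probability
$$(1-1/n)^\tau-(1-1/n)^n\ge1-\tau/n-1/e\ge\tfrac12 .$$
Let $W=4R+\lceil16\log N\rceil$. By Hoeffding's inequality, fewer than $R$ of the first $W$ blocks are good with probability at most $e^{-W/8}\le N^{-2}$.

Let $\Omega$ be the event that $\Omega_0$ holds and all training labels are memorized by time $T_1=nW$. A union bound gives $\Pr(\Omega)\ge1-2/N$. The assumption on $T$ gives $T\ge T_1+n$.

*Step 3: convergence of $s$.* On $\Omega$, for $t\ge T_1$, every training label satisfies $x_{k,j}^{(t)}\ge5\ge s_k^{(t)}$. Hence $\theta_t=0$. Iterating (5) from $T_1$ and using Lemma 2(b),
$$\mathbb E[\Delta_T\mathbf 1_\Omega]\le5(1-\eta\kappa)^n+2/K\le3/K .$$

*Step 4: the risks.* Let $w=(y,s,x)$ be the consensus model or a local model at time $T$. On $\Omega$, every training label has $x_j\ge5\ge s$. So $F_{\mathcal S}(w)\le5/K+1.5\gamma$.

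An unseen label has $f(w;j)=f_0+h(s)/4+6.5\gamma$. Since $h(\Psi)/4=\Phi+1/(4K)$ and $h$ is $1$-Lipschitz,
$$|f(w;j)-\Phi(c)|\le\frac5K+6.5\gamma+\frac{\Delta_T+1/K}{4}.$$
The training labels have total probability at most $N/D\le N^{-2}$ under $\mathcal D$. Outside $\Omega$, we have $F_{\mathcal S}(w)+|F(w)-\Phi(c)|\le4$. Altogether,
$$\mathbb EF_{\mathcal S}(w)+\mathbb E|F(w)-\Phi(c)|\le\frac{11}K+8\gamma+\frac{10}N\le\varepsilon .$$
Finally, $\inf F\le F(0)\le5/K+6.5\gamma\le\varepsilon$. ∎

**Proof of Theorem 4.** Choose
$$\Psi=\sqrt{\max\{\Phi,1/K\}},\qquad\ell(s,x)=\gamma H(s-x),\qquad\gamma=K^{-33}.$$
Then $\Psi\le1$, $\Psi$ is $K^2$-Lipschitz, and $\omega=\gamma^2\eta T/N\ge K^{-68}$. The smoothness constant of $f$ is at most $3/K+2\gamma\le1$. In the region above, $\|\nabla f\|\le6/K+5\sqrt2\gamma\le1$.

*Step 1: convergence of $s$.* By induction, each update of $s_k$ or $x_{k,j}$ is a convex combination of numbers in $[0,5]$. So all these coordinates stay in $[0,5]$, where $\ell=\gamma(s-x)^2/2$. In particular $\theta_t\le5\gamma$. By (5) and Lemma 2(b),
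$$\mathbb E\Delta_t\le5(1-\eta\kappa)^{t-L-1}+\frac2K+\frac{5\gamma}\kappa\le\frac3K\qquad(t\ge K^{33}).\tag{6}$$

*Step 2: a formula for the gap.* Work on $\Omega_0$, and let $\mathcal S$ be the set of training labels. Bars without a time index refer to time $T$. Up to a term that does not depend on $j$, the loss $f(\bar w;j)$ equals
$$-\big(a\bar u_j+b(\bar V\bar u)_j\big)-\gamma\,\bar x_j(\bar s-\bar x_j/2).$$
The gap $F(\bar w)-F_{\mathcal S}(\bar w)$ is the inner product of this vector, indexed by $j$, with $(1/D-\mathbf 1_{j\in\mathcal S}/N)_j$. The latter has norm at most $N^{-1/2}$. Also $\|a\bar u+b\bar V\bar u\|\le1$, and $\bar x_j=0$ outside $\mathcal S$. Hence
$$\Big|F(\bar w)-F_{\mathcal S}(\bar w)-\frac\gamma N\Big(1-\frac ND\Big)Q\Big|\le N^{-1/2},\qquad Q=\sum_j\bar x_j\big(\bar s-\bar x_j/2\big).\tag{7}$$

*Step 3: evaluating $Q$.* Let $n_j$ be the number of draws of $j\in\mathcal S$ before time $T$. Each draw adds at most $5\eta\gamma$ to one coordinate. So $x_{k,j}^{(t)}\le5\eta\gamma n_j$ for $t\le T$, and $\bar x_j\le5\eta\gamma n_j/m$.

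Let $j_{k,t}$ be the label drawn by worker $k$ at step $t$. Gossip preserves means, so
$$\sum_j\bar x_j=\eta\gamma\sum_{t<T}\bar s^{(t)}-\frac{\eta\gamma}m\sum_{t<T}\sum_kx^{(t)}_{k,j_{k,t}} .$$
The subtracted term lies between $0$ and $5\eta^2\gamma^2\sum_jn_j^2/m$. Using $\bar s\le5$ and the bound on $\bar x_j$, we get
$$\Big|Q-\eta\gamma\,\bar s\sum_{t<T}\bar s^{(t)}\Big|\le\frac{32\eta^2\gamma^2}m\sum_jn_j^2 .$$
Each $n_j$ is binomial with parameters $T$ and $1/n$. Since $T\ge n$, we have $\mathbb En_j^2\le2(T/n)^2$. Since $\eta T/n\le m$, the right side has expectation at most $64m\gamma\cdot\eta\gamma T\le\eta\gamma T/K$.

Next, $|\bar s\,\bar s^{(t)}-\Psi(c)^2|\le5\Delta_T+\Delta_t$. By (6), the average of this bound over $t<T$ has expectation at most $18/K+5K^{33}/T\le19/K$. Also $|\Psi^2-\Phi|\le1/K$. Therefore
$$\mathbb E\big[\,|Q-\eta\gamma T\,\Phi(c)|\,\mathbf 1_{\Omega_0}\big]\le\frac{21\,\eta\gamma T}K .$$

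Insert this into (7). Outside $\Omega_0$, use $0\le f\le1$ at $\bar w$ and $\omega\le1$. Since $N\ge K^{140}$,
$$\mathbb E\big|F(\bar w)-F_{\mathcal S}(\bar w)-\omega\Phi(c)\big|\le\omega\Big(\frac{21}K+\frac1{N^2}\Big)+\frac1{\sqrt N}+\frac2N\le\frac{23\,\omega}K\le\varepsilon\omega .\qquad∎$$

### A.4 Implications

**Proof of Corollary 5.** Fix a regular problem, $n$ and $T$. The iterates are continuous in $(P,\eta)$ and have norm at most $T$. By dominated convergence, the generalization error is continuous. It is invariant under relabeling because the workers' data and indices are exchangeable. Both properties pass to uniform limits.

Conversely, let $\Phi$ be continuous and invariant. The admissible set is compact, so $\Phi$ is uniformly continuous with respect to $d$. The functions
$$\Phi_\Lambda(c)=\min_{\tilde c}\{\Phi(\tilde c)+\Lambda\,d(c,\tilde c)\}$$
are $\Lambda$-Lipschitz, take values in $[0,1]$, and converge uniformly to $\Phi$ as $\Lambda\to\infty$. Apply Theorem 3 to $\Phi_\Lambda$ with $\varepsilon=1/\Lambda$, $n=K^{33}$, $N_*=mn$, and one $T$ that is large enough for all $\eta\ge\rho$. ∎

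**Proof of Corollary 6.** On a connected graph with $m$ vertices, every Metropolis edge weight and diagonal entry is at least $1/m$. In particular, the smallest eigenvalue of $P$ is at least $-1+2/m$.

Let $v\perp\mathbf 1$ be a unit vector. Then $\max v-\min v\ge m^{-1/2}$. Apply Cauchy–Schwarz along a path from a maximizer to a minimizer of $v$:
$$\langle v,(I-P)v\rangle=\sum_{k<l}P_{kl}(v_k-v_l)^2\ge m^{-3}.$$
So $1-\lambda\ge m_*^{-3}$, and all the stated configurations are $m_*^{-3}$-admissible.

If two graphs of the same size are not isomorphic, every permutation matches some edge with a non-edge. Their configurations are therefore at distance at least $1/m_*$. Hence $\varphi$ is $m_*$-Lipschitz, and Theorems 3 and 4 apply. ∎
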